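# One Call Is Enough: The Exact Minimax Error of Plug-and-Play Reconstruction with a Fixed Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how accurately a linear inverse problem can be solved with pretrained networks when only their errors on their own training tasks are known. For every forward operator, we construct a method that calls each network at most once and then solves a convex bilevel problem. Its error is bounded by the value of an explicit program over Gaussian covariances. Under a separation condition, which holds automatically for fixed convolution kernels, no method can guarantee an asymptotically smaller error, even with exponentially many adaptive calls. For denoisers, this remains true when the networks are exponentially close to exact posterior means, and the obstruction survives random Fourier sampling. We also find the sharp Lipschitz threshold below which iteration makes an otherwise useless denoiser useful.

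**Index Terms**—Plug-and-play, convex bilevel optimization, latent feasibility, minimax estimation, oracle complexity.

## I. Introduction

Pretrained networks are a standard ingredient of solvers for inverse problems in imaging. Plug-and-play (PnP) methods [2] insert a denoiser into a splitting algorithm and evaluate it at every iteration. The inputs it receives in this loop are generally not distributed like its training data. Yet what one usually knows about a network is its error on data of the training type.

Liu, Ma, Yuan, Zeng and Zhang [1] proposed a different design, Task-Oriented Latent Feasibility (TOLF). The learned module is evaluated once, and its output defines the lower level of a convex bilevel problem. They stress two advantages over PnP: the cost is lower, and no assumption on the module is needed. Their theorems, however, compare the computed point with the solution of the bilevel model and give no bound on its distance to the unknown image. This leaves open the question behind the design. *If nothing is assumed about a network except its accuracy, how well can the image be recovered, and is anything lost by calling the network only once?*

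In this work we answer both parts in the minimax sense. The architecture of [1], with different energies, turns out to be optimal. Our contributions are as follows.

- We construct a one-call convex bilevel method with an error bound valid in every dimension, for every operator and for arbitrary measurable networks (Theorem 1).
- We prove a matching lower bound for all adaptive methods (Theorem 2). A network improves the guarantee only if its training degradation can be simulated from the measurements. The obstruction persists for almost Bayes-optimal denoisers and for random masks (Theorem 3).
- For Lipschitz denoisers, we determine the threshold at which this obstruction disappears and the optimal error amplification below it (Theorem 4).
- We show that adaptivity is also useless for general pixelwise degradations on finite alphabets (Theorem 5).

## II. Related Works

We review the closest guarantees and the classical ideas that we use.

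**Plug-and-Play Optimization.** Convergence of PnP iterations is known under Lipschitz, Bayesian or architectural conditions on the denoiser [3], [4]. Recovery bounds are known under restricted eigenvalue conditions [5], and under assumptions that tie the denoiser to the forward model [6]. Networks trained for other restoration tasks have also served as priors [7]. These works analyze particular algorithms. To our knowledge, the best error over all algorithms has not been determined for a general fixed operator.

**Random Operators.** For Gaussian or rotationally invariant matrices and Lipschitz denoisers, state evolution predicts the error of message passing [8], [9]. Optimality is known within classes of first-order methods [10]. Iteration does help in that setting, where the singular vectors of the operator are random and independent of the denoiser. Blurs, Fourier masks and illumination maps have fixed singular vectors.

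**Lower Bounds for Score Oracles.** Gupta et al. [11] prove that posterior sampling is cryptographically hard for an inpainting operator; see also [12]. Their result covers algorithms that inspect the network, but it does not identify the attainable error. Xun and Price [13] and Kou and Wang [14] prove query and round lower bounds for unconditional sampling. Like [13], we use a random codebook and an accurate oracle that is uninformative on atypical inputs.

**Gaussian Decision Theory.** Our notion of domination is Blackwell's order for linear Gaussian experiments [15], [16]. Adding noise to match a denoiser's training level is also done in diffusion solvers [17]. Least favorable Gaussian priors go back to Pinsker [18], and crossing properties of the minimum mean squared error [19] give Gaussian comparisons when the prior is known. Theorem 1 attains such a comparison without knowing the prior, from single evaluations of networks that need not be optimal.

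## III. One-Call Convex Bilevel Reconstruction

We observe
$$y=Ax+w,\qquad w\sim N(0,I),$$
where $x\in\mathbb R^n$ has an unknown law $\pi$ and is independent of $w$. The noise level is absorbed into the known matrix $A$, whose norm and rank are unrestricted.

### A. Networks and Certificates

For $k=0,\dots,K$, a *network* $D_k$ is a Borel map intended to undo the degradation $x\mapsto B_kx+z$, where $z\sim N(0,I)$. All we know about it is the *certificate*
$$\mathbb E\|D_k(B_kx+z)-x\|_{\Omega_k}^2\le nR_k,\qquad x\sim\pi. \tag{1}$$
Here $R_k>0$, $0\preceq\Omega_k\preceq I$ and $\|v\|_\Omega^2=v^\top\Omega v$.

A denoiser for noise variance $s$ has $B_k=s^{-1/2}I$. We fix $B_0=0$, $D_0=0$ and $\Omega_0=I$, so certificate $0$ bounds the signal energy. Further entries with $B_k=0$ and $D_k=0$ can express smoothness. A network may be listed several times with different weights, for instance to certify its error in each frequency band.

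An *instance* $(\pi,D_1,\dots,D_K)$ is *admissible* if it satisfies (1) for all $k$. A *method* knows $A$ and all $B_k,\Omega_k,R_k$. It receives $y$, evaluates the networks exactly at adaptively chosen inputs, and returns $\hat x$. It may use randomness and unlimited computation. The minimax error with at most $Q$ calls is
$$\mathcal R_Q=\inf_{\text{methods}}\ \sup_{\text{admissible instances}}\ \frac1n\,\mathbb E\|\hat x-x\|^2 .$$

**Definition 1.** Network $k$ is *dominated* if $B_k^\top B_k\preceq A^\top A$. We write $\mathcal K$ for the set of dominated indices.

For $V\succeq0$ put
$$T(V,B)=(I+VB^\top B)^{-1},\qquad M(V,B)=T(V,B)V .$$
If $x\sim N(a,V)$ and $q=Bx+z$, the posterior of $x$ is $N(Ta+MB^\top q,\,M)$. We use the standard relations
$$T=I-MB^\top B,\qquad M=TVT^\top+MB^\top BM, \tag{2}$$
$$M(V',B)\preceq M+T(V'-V)T^\top\qquad(V'\succeq0). \tag{3}$$
The right side of (3) is the error covariance, under $V'$, of the Wiener filter designed for $V$. Thus $M(\cdot,B)$ is monotone and concave, with derivative $\dot V\mapsto T\dot VT^\top$.

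The central quantity is the largest Bayes error of a Gaussian prior that is compatible with the dominated certificates:
$$\mathcal E=\max_{V\succeq0}\Big\{\tfrac1n\operatorname{tr}M(V,A)\ :\ \operatorname{tr}\big(\Omega_kM(V,B_k)\big)\le nR_k\ \text{ for all }k\in\mathcal K\Big\}. \tag{4}$$
From now on, $T,M$ refer to $(V,A)$ and $T_k,M_k$ refer to $(V,B_k)$.

**Lemma 1.** The maximum in (4) is attained. Every maximizer has multipliers $\mu_k\ge0$, $k\in\mathcal K$, such that $S=\sum_{k\in\mathcal K}\mu_kT_k^\top\Omega_kT_k$ satisfies
$$S\succeq T^\top T,\qquad (S-T^\top T)V=0,\qquad \mu_k\big(\operatorname{tr}\Omega_kM_k-nR_k\big)=0. \tag{5}$$

### B. Latent Feasibility and Optimization

Fix a feasible $V$ and multipliers satisfying (5). They depend on neither $y$ nor the networks. For $k\in\mathcal K$, the matrix $C_k=B_kA^+$ satisfies $C_kA=B_k$ and $\|C_k\|\le1$. With fresh standard Gaussian noise $\zeta_k$, compute
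$$q_k=C_ky+(I-C_kC_k^\top)^{1/2}\zeta_k,\qquad u_k=D_k(q_k). \tag{6}$$
Given $x$, the input $q_k$ has exactly the training distribution. A network listed several times is evaluated once, and undominated networks are ignored.

Now solve the convex bilevel problem
$$\min_{a,h}\ \|A(a+V^{1/2}h)-y\|^2+\|h\|^2\quad\text{s.t.}\quad (a,h)\in\arg\min\Psi, \tag{7}$$
$$\Psi(a,h)=\sum_{k\in\mathcal K}\mu_k\,\|T_ka+M_kB_k^\top q_k-u_k\|_{\Omega_k}^2 ,$$
and return $\hat x=a+V^{1/2}h$.

The lower level finds the prior mean whose Wiener filters best reproduce the network outputs. Since $S\succ0$, it fixes $a$ and leaves $h$ free. The upper level fits the measurements on this latent feasible set, which gives $\hat x=Ta+MA^\top y$.

**Theorem 1 (One-call guarantee).** Every feasible $V$ satisfying (5) is a global maximizer of (4). For every fixed $x$ and all Borel networks, the method (6)–(7) satisfies
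$$\mathbb E\|\hat x-x\|^2\le n\mathcal E+\sum_{k:\,\mu_k>0}\mu_k\Big(\mathbb E\|D_k(B_kx+z)-x\|_{\Omega_k}^2-nR_k\Big). \tag{8}$$
In particular, $\mathcal R_K\le\mathcal E$.

**Corollary 1.** If all networks are dominated, then $\mathcal R_Q=\mathcal E$ for every $n$ and every $Q\ge K$.

**Remark 1.** The convex stage can improve on both of its inputs. Let $A^\top A=2I$ and $R_0\ge1$, and take one denoiser with $s=1$, $\Omega_1=I$ and $R_1=1/2$. Least squares and the denoiser each guarantee error $1/2$, whereas $\mathcal E=1/3$.

## IV. Theoretical Investigations

The method (6)–(7) discards every undominated network. These include the accurate low-noise denoisers on which PnP iterations rely, so one might expect an adaptive method to do better. We establish the following.

- Optimality (Theorems 2 and 3): without further assumptions, these networks cannot be exploited.
- Stability (Theorem 4): a Lipschitz bound changes this conclusion below an explicit threshold.

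### A. Optimality Analysis

A method cannot predict $x$ more accurately than its own posterior allows. The following test detects this without knowing which coordinates were poorly measured.

**Lemma 2.** For $\beta\in(0,1)$ there is $c>0$ such that, for every $d$, some Borel set $\mathcal G\subset\mathbb R^d$ has the following properties.

1. A standard Gaussian vector lies outside $\mathcal G$ with probability at most $e^{-cd}$.
2. A Gaussian vector with arbitrary mean and independent coordinates, at least $\beta d$ of which have variance at least $1+\beta$, lies in $\mathcal G$ with probability at most $e^{-cd}$.

We build this test into a random instance. Fix $V\succ0$, an integer $N$ and a set of *locked* indices. Put
$$m_k(q)=M_kB_k^\top q,\qquad \mathcal I_k=\tfrac12\log\det(I+VB_k^\top B_k).$$
Let $\imath_k(\cdot,q)$ be the logarithm of the density of $N(m_k(q),M_k)$ with respect to $N(0,V)$. For each locked $k$, fix $H_k\in\mathbb R^{d\times n}$ with $H_kM_kH_k^\top=I$.

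Draw a codebook $x^1,\dots,x^N$ independently from $N(0,V)$, and let $\pi$ be uniform on it. An unlocked network is the Wiener filter $m_k$. A locked network *accepts* $x^j$ at input $q$ if
$$\imath_k(x^j,q)\ge(1-\beta/2)\,\mathcal I_k\qquad\text{and}\qquad H_k\big(x^j-m_k(q)\big)\in\mathcal G. \tag{9}$$
It returns the accepted codeword if there is exactly one, and $m_k(q)$ otherwise.

**Proposition 1.** Suppose $\operatorname{tr}V\le n/\beta$. There are $c,d_0>0$, depending only on $\beta$, such that the following hold for $d\ge d_0$. Expectations include the codebook, and $q=B_kx+z$ with $x\sim\pi$.

(a) If $k$ is locked, $\mathcal I_k\ge\beta d$ and $\log N\le(1-\beta)\mathcal I_k$, then $\mathbb E\|D_k(q)-x\|^2\le ne^{-cd}$.

(b) If $k$ is unlocked, $\mathcal I_k\le n/\beta$ and $\log N\ge\mathcal I_k+\beta n$, then $\mathbb E\|D_k(q)-\mathbb E_\pi[x\mid q]\|^2\le e^{-cn}$.

(c) Suppose that, for every locked $k$, the matrix $H_kM(V,A)H_k^\top$ is diagonal and has at least $\beta d$ entries that are at least $1+\beta$. Then every method with $Q$ calls and every event $\mathcal C$ determined by the codebook satisfy
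$$\mathbb E\big[\|\hat x-x\|^2\,\mathbf 1_{\mathcal C}\big]\ge\Big(1-\sqrt{3\,\mathbb P(\mathcal C^c)+3Qe^{-cd}}\Big)\operatorname{tr}M(V,A).$$

For the main result, we require each undominated training task to be more informative than the measurements in a number of directions.

**Assumption 1.** For some $\alpha\in(0,1)$, we have $K\le1/\alpha$, $\|B_k\|^2\le1/\alpha$ and $\alpha\le R_k\le1/\alpha$ for all $k$. For each $k\notin\mathcal K$, the matrix $B_k^\top B_k-A^\top A$ has at least $d$ eigenvalues that are at least $\alpha$.

**Theorem 2 (One call is minimax optimal).** For $\alpha,\varepsilon\in(0,1)$ there are $c,d_0>0$ such that, under Assumption 1 with $d\ge d_0$,
$$(1-\varepsilon)\,\mathcal E\ \le\ \mathcal R_Q\ \le\ \mathcal E\qquad\text{for all }K\le Q\le e^{cd}.$$
If moreover $d\ge\alpha n$ and every $B_k$ is a multiple of $I$, the same bounds hold when the supremum is restricted to instances in which every network is within mean squared distance $e^{-cn}$ of the exact posterior mean.

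The constants depend on neither $n$ nor $A$. Hence polynomially many calls give no asymptotic advantage as soon as $d/\log n\to\infty$.

The hard instance in Theorem 2 may depend on $A$. In the next result, the operator is drawn at random after the instance has been fixed.

**Theorem 3 (Random masks).** Fix $\alpha\in(0,1)$, $s_0>0$ and a finite set of denoising levels $s$. There is $c>0$ such that the following holds for large $n$. Let $V$ be diagonal in some orthonormal basis, with $V\succeq\alpha I$ and $\operatorname{tr}V\le n/\alpha$. Let $A$ have any distribution under which $A^\top A$ is diagonal in that basis and has at least $\alpha n$ eigenvalues at most $(1-\alpha)/s_0$. Then, for every method with at most $e^{cn}$ calls, there is a deterministic instance such that:

1. every denoiser is within mean squared distance $e^{-cn}$ of the posterior mean;
2. every denoiser with $s\le s_0$ has mean squared error at most $e^{-cn}$;
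3. $\mathbb E\|\hat x-x\|^2\ge(1-e^{-cn})\,\mathbb E\operatorname{tr}M(V,A)$;
4. if $\det(I+VA^\top A)\ge\det(I+V/s_0)$ almost surely, then an estimator that knows $\pi$ has mean squared error at most $e^{-cn}$.

Thus the measurements can determine the image, and the denoisers can be almost perfect, while the method does no better than a Wiener filter.

### B. Stability Analysis

We now measure what the Lipschitz assumptions of the PnP literature provide. Consider one $L$-Lipschitz denoiser $D$, with $L\ge1$, and the certificates
$$\mathbb E\|D(x+\sqrt s\,z)-x\|^2\le nR,\qquad \mathbb E\|x\|^2\le nR_0 .$$
Let $A=A_n$ satisfy $A^\top A\succeq\lambda I$, where $0\le\lambda<1/s$. Suppose that, for each $\lambda'>\lambda$, the fraction of eigenvalues of $A^\top A$ that are at most $\lambda'$ has positive lower limit. The denoiser is then undominated for large $n$. Put
$$\theta=\sqrt{s\lambda},\qquad \kappa=L(1-\theta).$$
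Fix budgets $Q_n\to\infty$ with $\log Q_n=o(n)$. Let $\mathcal R^L(R)$ be the lower limit, as $n\to\infty$, of the minimax error over these instances.

**Theorem 4 (Sharp Lipschitz threshold).**

1. Suppose $\kappa<1$. Form $r=x+\lambda^{-1/2}z$ from $y$ by adding noise as in (6). The iteration
$$u^{t+1}=D\big(\theta r+(1-\theta)u^t\big),\qquad u^0=0,$$
satisfies
$$\big(\tfrac1n\mathbb E\|u^t-x\|^2\big)^{1/2}\le\frac{\sqrt R}{1-\kappa}+\kappa^t\sqrt{R_0}.$$
Its amplification factor is optimal among all methods: $\lim_{R\downarrow0}\mathcal R^L(R)/R=(1-\kappa)^{-2}$.
2. If $\kappa=1$, then $\mathcal R^L(R)/R\to\infty$ as $R\downarrow0$.
3. If $\kappa>1$, then $\inf_{R>0}\mathcal R^L(R)>0$.

The lower bounds hold even if $D$ must be the gradient of a convex function.

**Remark 2.** Below the threshold, the iteration turns $D$ into a dominated denoiser of level $1/\lambda$. That denoiser can then be used in Theorem 1.

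## V. Applications

### A. Linear Degradations

Table I applies Definition 1 to the three tasks of [1]. The measurement noise has variance $\nu$, and the operator is known.

**Table I.** Dominated denoisers in three imaging tasks.

| Application | Operator | A denoiser of level $s$ is dominated |
|---|---|---|
| Deblurring | periodic blur with transfer function $\hat h$ | iff $s\ge\nu/\min\lvert\hat h\rvert^2$ |
| Compressed sensing MRI | Fourier sampling with a nontrivial kernel | never |
| Low-light enhancement | illumination $\operatorname{diag}(t_i)$ | iff $s\ge\nu/\min_it_i^2$ |

In MRI, a network trained on a subset of the acquired frequencies, with at least as much noise, is dominated. Theorem 3, in the real Fourier basis, covers every mask distribution that leaves a fixed fraction of the frequency pairs $\pm\omega$ unobserved.

Suppose that $A$ and the $B_k$ are periodic convolutions with fixed finite kernels, and that the $R_k$ are fixed. The transfer functions are continuous, so domination either holds at every frequency or fails on an open set. Assumption 1 therefore holds automatically as the grid grows, with $d$ proportional to $n$.

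If all $A^\top A$, $B_k^\top B_k$ and $\Omega_k$ are diagonal in one basis, we may maximize (4) over diagonal $V$. The proof of Lemma 1 still gives (5), so this $V$ is globally optimal. Solving (7) then only requires diagonal filters.

### B. Pixelwise Non-Gaussian Degradations

Photon noise, saturation and quantization lead to non-Gaussian models. Let pixels take values in a finite set $\mathsf X$, and let $\ell\ge0$ be a loss on $\mathsf X^2$ that vanishes on the diagonal. Suppose that $y$ and the training inputs are generated independently across pixels by fixed channels $W$ and $W_1,\dots,W_K$ with finite output alphabets. Certificates $R_k>0$ and the error $\mathcal R_Q$ now refer to the expected average loss per pixel.

Call $k$ dominated if $W_k$ is $W$ followed by some channel. Let $F=(F_k)$ be a tuple of maps, one for each dominated $k$, from the output alphabet of $W_k$ to $\mathsf X$. Given $(X,F)\sim p$, let $Y\sim W(\cdot\mid X)$ and $Y_k\sim W_k(\cdot\mid X)$. Define
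$$\mathcal E_{\rm pix}=\max_p\Big\{\min_g\mathbb E\,\ell\big(X,g(Y,F)\big)\ :\ \mathbb E\,\ell\big(X,F_k(Y_k)\big)\le R_k\ \text{ for all dominated }k\Big\}.$$

**Theorem 5.** For every $n$, one batch of $O(n)$ nonadaptive calls achieves error at most $\mathcal E_{\rm pix}$. For every $\varepsilon>0$ there is $c>0$ such that $\mathcal R_Q\ge\mathcal E_{\rm pix}-\varepsilon$ for all large $n$ and all $Q\le e^{cn}$.

## VI. Conclusion and Future Work

For a fixed operator and networks known only through their accuracy, one call per network followed by convex optimization is minimax optimal under Assumption 1. This is a worst-case statement. Iteration can help on particular images, but a proof that it helps must use more than the certificates (1), for example a Lipschitz bound or incoherence between the prior and the operator.

Two questions remain open. We have not determined $\mathcal R_Q$ when domination fails only slightly or in very few directions. For Lipschitz denoisers we have found the threshold and the leading constant, but not the whole function $\mathcal R^L(R)$.

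## Appendix

We use Anderson's inequality [21]: if $g$ is a centered Gaussian vector and $C$ is convex and symmetric, then $\mathbb P(g+v\in C)\le\mathbb P(g\in C)$ for every $v$. We also use $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$.

### A. Proof of Lemma 1

Constraint $0$ reads $\operatorname{tr}V\le nR_0$, so the feasible set is compact. It contains $0$, and hence the maximum is attained.

The Fritz John conditions on the convex set $\{V\succeq0\}$ give $(\mu_*,\mu)\ge0$, not all zero and satisfying complementary slackness, such that
$$\operatorname{tr}\big[(\mu_*T^\top T-S)(V'-V)\big]\le0\qquad\text{for all }V'\succeq0.$$
Hence $S\succeq\mu_*T^\top T$ and $(S-\mu_*T^\top T)V=0$.

Suppose $\mu_*=0$, and pick $k$ with $\mu_k>0$. Then $\operatorname{tr}SV=0$ forces $\Omega_k^{1/2}T_kV^{1/2}=0$, so $\operatorname{tr}\Omega_kM_k=0$. This contradicts $\operatorname{tr}\Omega_kM_k=nR_k>0$. We may therefore normalize $\mu_*=1$. ∎

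### B. Proofs of Theorem 1 and Corollary 1

Fix $x$. All sums run over $k$ with $\mu_k>0$, and we may assume that these networks have finite risk at $x$.

By (6), $q_k=B_kx+z_k$, where $z_k\sim N(0,I)$ and $\mathbb E[w\mid z_k]=C_k^\top z_k$. Put
$$\xi=VA^\top w,\qquad \xi_k=VB_k^\top z_k,\qquad f_k=u_k-x-T_k\xi_k,\qquad b=a-x.$$
Then $f_k$ is a function of $z_k$, and
$$\mathbb E[\xi\mid z_k]=VA^\top C_k^\top z_k=\xi_k. \tag{10}$$
By (2), $\hat x-x=T(b+\xi)$ and $\Psi=\sum\mu_k\|T_kb-f_k\|^2_{\Omega_k}$. Since $b$ solves this least squares problem,
$$Sb=\sum\mu_kT_k^\top\Omega_kf_k,\qquad b^\top Sb\le\sum\mu_k\|f_k\|_{\Omega_k}^2 .$$
Use $T^\top T\preceq S$, expand the square, and apply (10) to the cross term:
$$\begin{aligned}
\mathbb E\|\hat x-x\|^2&\le\mathbb E\,(b+\xi)^\top S(b+\xi)\\
&\le\sum\mu_k\,\mathbb E\big[\|f_k\|_{\Omega_k}^2+2f_k^\top\Omega_kT_k\xi_k\big]+\mathbb E\,\xi^\top S\xi\\
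&=\sum\mu_k\,\mathbb E\|u_k-x\|_{\Omega_k}^2+\mathbb E\,\xi^\top S\xi-\sum\mu_k\,\mathbb E\|T_k\xi_k\|_{\Omega_k}^2 .
\end{aligned}$$
The vector $\xi$ lies in the range of $V$, so (5) gives $\xi^\top S\xi=\|T\xi\|^2$. By (2),
$$\mathbb E\|T\xi\|^2=\operatorname{tr}M-\operatorname{tr}(T^\top TV),\qquad \sum\mu_k\mathbb E\|T_k\xi_k\|^2_{\Omega_k}=\sum\mu_k\operatorname{tr}\Omega_kM_k-\operatorname{tr}(SV).$$
By (5), the difference of these two quantities is $\operatorname{tr}M-n\sum\mu_kR_k$. This proves (8) with $\operatorname{tr}M$ in place of $n\mathcal E$. Averaging over $\pi$ bounds the error by $\operatorname{tr}M$ on every admissible instance.

Now let $V'$ be feasible. The prior $N(0,V')$, with its Wiener filters as networks, satisfies all dominated certificates. Every estimator has error at least $\operatorname{tr}M(V',A)$ under this prior, so $\operatorname{tr}M(V',A)\le\operatorname{tr}M$. Thus $\operatorname{tr}M=n\mathcal E$, which proves the theorem. If all networks are dominated, the Gaussian instance with $V'=V$ is admissible, which proves the corollary. ∎

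### C. Proof of Lemma 2

Let $p(t)=\mathbb P(|N(0,1)|>t)$. Choose $t$ so large that $\beta\,p(t/\sqrt{1+\beta})\ge3p(t)$. Let $\mathcal G$ consist of the vectors with at most $2p(t)d$ coordinates of modulus greater than $t$.

In the first case, the expected number of such coordinates is $p(t)d$. In the second case it is at least $3p(t)d$, by Anderson's inequality. Hoeffding's inequality gives both claims with $c=2p(t)^2$. ∎

### D. Proof of Proposition 1

The networks are symmetric in the codewords, so we may relabel them to make $x=x^1$. In (a) and (b) we drop the index $k$ from $\imath_k$, $\mathcal I_k$ and $m_k$.

We first record two facts. A singular value decomposition of $B_kV^{1/2}$ gives
$$\imath(x^1,q)-\mathcal I\ \overset{\rm law}{=}\ \sum_j\rho_jg_jg_j',\qquad \mathcal I=-\tfrac12\sum_j\log(1-\rho_j^2),$$
where $\rho_j^2=\sigma_j^2/(1+\sigma_j^2)$ for the singular values $\sigma_j$, and the $g_j,g_j'$ are independent standard Gaussians. For $|t|\le1$ we have $1-t^2\rho^2\ge(1-\rho^2)^{t^2}$. Therefore
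$$\mathbb E\,e^{t(\imath(x^1,q)-\mathcal I)}=\prod_j(1-t^2\rho_j^2)^{-1/2}\le e^{t^2\mathcal I}. \tag{11}$$
Second, for $j\ge2$, weighting by $e^{\imath(x^j,q)}$ turns $x^j$ into a draw from $N(m(q),M_k)$ that is conditionally independent of $x^1$ given $q$.

*(a)* Put $\tau=(1-\beta/2)\mathcal I$. The vector $H_k(x^1-m(q))$ is standard Gaussian. By (11) and Lemma 2, $x^1$ is rejected with probability at most $e^{-\beta^2\mathcal I/16}+e^{-cd}$. Some other codeword is accepted with probability at most $Ne^{-\tau}\le e^{-\beta\mathcal I/2}$. Let $\mathcal B$ be the union of these two events. Then
$$\|D_k(q)-x^1\|^2\le\mathbf 1_{\mathcal B}\,\|m(q)-x^1\|^2+\sum_{j\ge2}e^{\imath(x^j,q)-\tau}\|x^j-x^1\|^2 .$$
By Cauchy–Schwarz and the second fact, the expectation is at most
$$\big(\sqrt{3\,\mathbb P(\mathcal B)}+2Ne^{-\tau}\big)\operatorname{tr}M_k .$$
The claim follows from $\operatorname{tr}M_k\le n/\beta$ and $\mathcal I\ge\beta d$.

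*(b)* This is a soft covering argument in the style of [20]. Put $\tau=\mathcal I+\beta n/2$. By (11) with $t=\beta^2/4$,
$$\mathbb P(\imath(x^1,q)>\tau)\le e^{-\beta^3n/16}.$$
Define
$$Z_j=e^{\imath(x^j,q)}\big(1,\ (x^j-m(q))/\sqrt n\big)\in\mathbb R\times\mathbb R^n .$$
Given $q$, the $Z_j$ with $j\ge2$ are independent with mean $(1,0)$. Write $Z_j=Z_j'+Z_j''$, where $Z_j'=Z_j\mathbf 1\{\imath(x^j,q)\le\tau\}$. For $j\ge2$, the second fact gives
$$\mathbb E\|Z_j'\|^2\le e^\tau(1+1/\beta),\qquad \mathbb E\|Z_j''\|\le(1+1/\beta)^{1/2}e^{-\beta^3n/32}.$$
Consequently,
$$\mathbb E\Big\|\frac1N\sum_{j\ge2}Z_j-(1,0)\Big\|\le\Big(\frac{\mathbb E\|Z_2'\|^2}{N}\Big)^{1/2}+2\,\mathbb E\|Z_2''\|+\frac1N ,$$
which is exponentially small in $n$. So are $\mathbb E\|Z_1'\|/N$ and $\mathbb P(Z_1''\ne0)$.

The vector $\Delta=\mathbb E_\pi[x\mid q]-m(q)$ is $\sqrt n$ times the second block of $\sum_jZ_j$ divided by the first. By Markov's inequality, it is exponentially small outside an event of exponentially small probability. Jensen's inequality gives $\mathbb E\|\Delta\|^4\le\mathbb E\|x^1-m(q)\|^4\le3n^2/\beta^2$. Cauchy–Schwarz on the exceptional event completes the proof.

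*(c)* Consider a *reference run* of the method. It uses the same $y$ and the same random seed, but its networks are built from $x^2,\dots,x^N$ only. Condition on $y$, the seed and these codewords. All reference queries are then fixed, while $x^1\sim N(MA^\top y,M)$.

For a reference query $q$ to a locked network $k$, the vector $H_k(x^1-m_k(q))$ is conditionally Gaussian with covariance $H_kMH_k^\top$. By Lemma 2, $x^1$ satisfies (9) with probability at most $e^{-cd}$. If it does so at no reference query, induction shows that the actual and reference runs coincide. Let $\mathcal B$ be the event that the runs differ or $\mathcal C$ fails. Then $\mathbb P(\mathcal B)\le\mathbb P(\mathcal C^c)+Qe^{-cd}$.

By Anderson's inequality, the squared error of the reference run stochastically dominates $\chi=\|N(0,M)\|^2$. After enlarging the probability space, we may assume that it is at least $\chi$ almost surely. Hence
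$$\mathbb E\big[\|\hat x-x\|^2\mathbf 1_{\mathcal C}\big]\ge\mathbb E[\chi\mathbf 1_{\mathcal B^c}]\ge\operatorname{tr}M-\sqrt{3\,\mathbb P(\mathcal B)}\,\operatorname{tr}M .\qquad∎$$

### E. Proof of Theorem 2

The upper bound is Theorem 1. If all networks are dominated, the Gaussian instance of Corollary 1 proves both lower bounds. Otherwise, lock exactly the undominated networks. All constants below depend only on $\alpha$ and $\varepsilon$.

*Step 1: a strictly feasible covariance.* Let $V^*$ maximize (4), with associated matrices $T_k^*$ and $M_k^*$. Put
$$\eta=\varepsilon/2,\qquad\delta=\eta\alpha^5/32,\qquad V=(1-\eta)V^*+\delta I.$$
Monotonicity and concavity give $\operatorname{tr}M(V,A)\ge(1-\eta)n\mathcal E$.

For $k\in\mathcal K$, let $r=\operatorname{tr}(\Omega_kT_k^*V^*)/n\le R_k$. Since $\operatorname{tr}V^*\le n/\alpha$, Cauchy–Schwarz gives
$$\operatorname{tr}(\Omega_kT_k^*V^*T_k^{*\top})\ge\alpha nr^2 .$$
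By (2),
$$\|T_k^*\|_F^2\le2n+2\|B_k\|^2\operatorname{tr}M_k^*\le4n/\alpha^2 .$$
Thus (3) yields
$$\tfrac1n\operatorname{tr}\Omega_kM_k\le r-\eta\alpha r^2+\eta\alpha^3/8\le R_k-\eta\alpha^3/8. \tag{12}$$
The last inequality follows by treating $r\ge\alpha/2$ and $r<\alpha/2$ separately. The case $k=0$ gives $\operatorname{tr}V\le n/\alpha$.

*Step 2: the tests.* For locked $k$,
$$M_k^{-1}-M^{-1}=B_k^\top B_k-A^\top A,\qquad M_k^{-1}\preceq(\delta^{-1}+\alpha^{-1})I .$$
Put $\beta_0=\alpha/(\delta^{-1}+\alpha^{-1})$. By Assumption 1, $M^{-1}\preceq(1-\beta_0)M_k^{-1}$ as quadratic forms on a subspace of dimension $d$. By the Courant–Fischer theorem, $M_k^{-1/2}MM_k^{-1/2}$ has $d$ eigenvalues that are at least $1+\beta_0$.

Let the columns of $U_k$ be corresponding orthonormal eigenvectors, and set $H_k=U_k^\top M_k^{-1/2}$. Use the same choice for entries with equal $B_k$. The hypothesis of Proposition 1(c) then holds for every $\beta\le\beta_0$.

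*Step 3: admissibility.* For locked $k$, the matrix $B_k^\top B_k$ has $d$ eigenvalues that are at least $\alpha$. Hence $\mathcal I_k\ge\frac d2\log(1+\alpha\delta)$. Take $N=\lfloor(1+\alpha\delta)^{d/4}\rfloor$ and $\beta$ sufficiently small. By Proposition 1(a) and Markov's inequality, a locked certificate fails with probability at most $e^{-cd}/\alpha$.

For unlocked $k$, the risk given the codebook is a constant plus $N^{-1}\sum_j\|T_kx^j\|_{\Omega_k}^2$. Its mean is $\operatorname{tr}\Omega_kM_k$, and its variance is at most $2(nR_k)^2/N$. By (12) and Chebyshev's inequality, the certificate fails with probability $O(1/N)$.

Apply Proposition 1(c) to the event $\mathcal C$ of admissibility. With a smaller $c$, large $d$ and $Q\le e^{cd}$, every method has error at least $(1-\eta)^2n\mathcal E\ge(1-\varepsilon)n\mathcal E$ on some admissible instance.

*Step 4: almost exact denoisers.* Suppose that $B_k^\top B_k=\gamma_kI$ and $d\ge\alpha n$. Let $\lambda=\lambda_{\min}(A^\top A)$. Unlocked indices have $\gamma_k\le\lambda$, and locked indices have $\lambda+\alpha\le\gamma_k\le1/\alpha$. On $[0,1/\alpha]$, the function
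$$\mathcal I(\gamma)=\tfrac12\log\det(I+\gamma V)$$
is at most $n/(2\alpha^2)$, and its derivative is at least $n\delta/(2+2\delta/\alpha)$.

Take instead $N=\lfloor e^{\mathcal I(\lambda+\alpha/2)}\rfloor$. For sufficiently small $\beta$, Proposition 1(a) applies to every locked network and Proposition 1(b) to every unlocked one. The mean squared distance from a network to the posterior mean is at most its unweighted risk. By Markov's inequality, all networks are therefore exponentially close to the posterior means, except with exponentially small probability. Add this requirement to $\mathcal C$ and repeat Step 3. ∎

### F. Proof of Theorem 3

Work in the given basis, and write $V=\operatorname{diag}(v_i)$ and $A^\top A=\operatorname{diag}(\lambda_i)$. Lock the denoisers with $s\le s_0$, and take $d=n$ and $H_k=M_k^{-1/2}$. Then $H_kM(V,A)H_k^\top$ is diagonal. On at least $\alpha n$ coordinates, its entries satisfy
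$$\frac{1/v_i+1/s}{1/v_i+\lambda_i}\ge1+\frac{\alpha/s_0}{1/\alpha+1/s_0}.$$
Choose $\gamma\in(0,1/s_0)$ larger than $1/s$ for every unlocked level $s$, and put $N=\lfloor e^{\mathcal I(\gamma)}\rfloor$. As in Step 4 above, all parts of Proposition 1 apply for sufficiently small $\beta$. None of these choices depends on $A$.

By parts (a) and (b) and Markov's inequality, claims 1 and 2 hold except on a set of codebooks of exponentially small probability. For claim 4, repeat the proof of part (a) with $A$ in place of $B_k$, omitting the second condition in (9). Then average over $A$ and use Markov's inequality again.

Let $\mathcal C$ be the event that claims 1, 2 and 4 hold. Apply part (c) for each $A$ and average over $A$. After decreasing $c$, some codebook in $\mathcal C$ satisfies claim 3. ∎

### G. Proof of Theorem 4

*Upper bound.* If $\kappa<1$, then $\lambda>0$. The input at step $t$ equals $x+\sqrt s\,z+(1-\theta)(u^t-x)$. Hence
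$$\|u^{t+1}-x\|\le\|D(x+\sqrt s\,z)-x\|+\kappa\|u^t-x\| .$$
Take $L^2$ norms and sum the geometric series.

*Lower bound.* Fix $\sigma>\sqrt s$ with $\sigma^2\lambda<1$. Choose $\lambda'>\lambda$ and $v>0$ with $(\lambda'+1/v)^{-1}>\sigma^2$. Let $\beta_0>0$ be smaller than both $R_0/v$ and the lower limiting fraction of eigenvalues at most $\lambda'$. For $0<\beta\le\beta_0$, let $P$ project onto the span of $d=\lfloor\beta n\rfloor$ eigenvectors with such eigenvalues. Draw $x\sim N(0,vP)$, and put
$$\rho=\sigma\sqrt d,\qquad f(t)=\min\big\{t,\ (\rho-L(\rho-t))_+\big\},$$
$$D_x(q)=x+f(\|Pq-x\|)\,\frac{Pq-x}{\|Pq-x\|},$$
with $D_x(q)=x$ when $Pq=x$.

We have $0\le f'\le L$ almost everywhere and $0\le f(t)\le t$. So $D_x$ is $L$-Lipschitz, and it is the gradient of the convex function $\langle x,q\rangle+\int_0^{\|Pq-x\|}f$. Its risk at $x$ does not depend on $x$, and after division by $n$ it tends to $\beta g^2$, where
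$$g=\big(\sigma-L(\sigma-\sqrt s)\big)_+ .$$
If $\beta g^2<R$, the instance consisting of the point mass at $x$ and the denoiser $D_x$ is admissible with probability tending to one.

Whenever $\|Pq-x\|\ge\rho$, we have $D_x(q)=Pq$. Run the method with the reference network $q\mapsto Pq$. Given $y$ and the seed, $x$ is Gaussian on the range of $P$, with covariance at least $(\lambda'+1/v)^{-1}P$. By Anderson's inequality and the chi-square lower tail, it lies in any prescribed ball of radius $\rho$ with probability $e^{-\Omega(n)}$.

A union bound over the $Q_n$ queries and the output shows that, with probability tending to one, the two runs coincide and $\|\hat x-x\|\ge\rho$. Optimizing over $\beta$ gives
$$\mathcal R^L(R)\ge\sigma^2\min\{\beta_0,\ R/g^2\},$$
where $R/0=\infty$ and $\beta_0$ does not depend on $R$.

As $\sigma\uparrow\lambda^{-1/2}$, read as $\infty$ when $\lambda=0$, we have $g/\sigma\to(1-\kappa)_+$. Letting first $R\downarrow0$ and then $\sigma\uparrow\lambda^{-1/2}$ proves claims 1 and 2. If $\kappa>1$, then $g=0$ for some allowed $\sigma$, which proves claim 3. ∎

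### H. Proof of Theorem 5

*Upper bound.* We use single-symbol substitution, a device familiar from discrete universal denoising [22]. For each dominated $k$, pass $y$ through the degrading channel to obtain $q_k$. Let $F_{k,i}(b)$ be the $i$th output of $D_k$ when the $i$th symbol of $q_k$ is replaced by $b$. These tables require $O(n)$ nonadaptive calls.

Given $x$, the tuple $F_i=(F_{k,i})_k$ depends only on the other pixels. It is therefore independent of $y_i$ and of the symbols $q_{k,i}$. Moreover, $F_{k,i}(q_{k,i})=D_k(q_k)_i$. Hence the law of $(x_i,F_i)$, for a uniformly random $i$, is feasible in the definition of $\mathcal E_{\rm pix}$.

The feasible laws and the randomized rules $g$ form two polytopes, and the expected loss is bilinear on them. By the minimax theorem, one randomized rule has loss at most $\mathcal E_{\rm pix}$ under every feasible law. Return $\hat x_i=g(y_i,F_i)$.

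*Lower bound.* Mix a maximizer with a small amount of a law under which $F_k\equiv X$, and then with a still smaller amount of the uniform law. This gives a strictly feasible $p$ with full support and value at least $\mathcal E_{\rm pix}-\varepsilon/2$.

For undominated $k$, let $\mathcal P_k$ be the compact set of laws
$$p(x,F)\sum_yW(y\mid x)\,G(q\mid y,F),$$
where $G$ ranges over all channels. It does not contain $pW_k=p(x,F)W_k(q\mid x)$. Otherwise, fixing $F$ and using full support would show that $k$ is dominated. Choose $\delta>0$ so that $3\delta$ is smaller than the $\ell_1$ distance from $pW_k$ to $\mathcal P_k$ for every such $k$.

Draw $(x_i,F_i)$ independently from $p$, and let $\pi$ be the point mass at $x$. A dominated network returns $(F_{k,i}(q_i))_i$. An undominated network returns $x$ if the empirical law of $(x_i,F_i,q_i)$ is within $\delta$ of $pW_k$, and a fixed constant image otherwise. By the law of large numbers and Markov's inequality, this instance is admissible with probability tending to one.

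In the reference run, the undominated networks always return the constant image. Given $y$, all $F_i$ and the seed, every reference query is fixed. The $x_i$ are then independent, each with its posterior law given $(y_i,F_i)$. Apply Hoeffding's inequality to these variables and to the empirical law of $(y_i,F_i)$. It shows that the empirical law of $(x_i,F_i,q_i)$ is within $2\delta$ of $\mathcal P_k$, except with probability $e^{-\Omega(n)}$.

For small $c$ and $Q\le e^{cn}$, the two runs therefore coincide with probability tending to one. The reference run has expected loss at least the Bayes value of $p$. Since the loss is bounded, some admissible instance has error at least $\mathcal E_{\rm pix}-\varepsilon$ for large $n$. ∎

## References

[1] R. Liu, L. Ma, X. Yuan, S. Zeng, and J. Zhang, "Task-oriented convex bilevel optimization with latent feasibility," arXiv:1907.03083.

[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *GlobalSIP*, 2013.

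[3] E. K. Ryu et al., "Plug-and-play methods provably converge with properly trained denoisers," *ICML*, 2019.

[4] H. Pritchard and R. Parhi, "Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers," arXiv:2510.27211; "Plug-and-play methods provably converge even with improperly trained denoisers," arXiv:2609.33087.

[5] J. Liu, M. S. Asif, B. Wohlberg, and U. S. Kamilov, "Recovery analysis for plug-and-play priors using the restricted eigenvalue condition," *NeurIPS*, 2021.

[6] T. Wolf, J. Fadili, J. Guo, and R. Y. He, "Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers," arXiv:2607.29525.

[7] Y. Hu, M. Delbracio, P. Milanfar, and U. S. Kamilov, "A restoration network as an implicit prior," *ICLR*, 2024.

[8] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," arXiv:1708.03950.

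[9] A. K. Fletcher et al., "Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis," arXiv:1806.10466.

[10] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[11] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," arXiv:2402.12727.

[12] J. Bruna and J. Han, "Provable posterior sampling with denoising oracles via tilted transport," *NeurIPS*, 2024.

[13] Z. Xun and E. Price, "Query lower bounds for diffusion sampling," arXiv:2604.10857.

[14] Y. Kou and Y. Wang, "Lower bounds for parallel diffusion sampling," arXiv:2610.09166.

[15] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[16] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, 1974.

[17] B. Kawar, M. Elad, S. Ermon, and J. Song, "Denoising diffusion restoration models," *NeurIPS*, 2022.

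[18] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, 1980.

[19] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2013.

[20] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[21] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

[22] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, 2005.
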